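\documentclass[12pt]{article}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\ek}{\mathbf{e}_k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DI}{\succcurlyeq_{DI}}
\newcommand{\hm}{\underline{h}}
\newcommand{\keeps}{\rightsquigarrow}

\title{Which welfare functions preserve comparative decreasing impatience?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.} Anchugina, Ryan and Slinko \cite{ARS} showed that an average of discount functions ordered by decreasing impatience (DI) is more DI than the least DI among them. We determine all continuous, weakly Paretian welfare functions of the members' discounted utilities for which this lower bound, in its weak form, holds for every such group of a given size. If members share a utility function, they are the upper envelopes of weighted Nash products when single dated outcomes are ranked, and the weighted sums when finite streams are ranked. If utility functions may differ, they are the weighted Nash products and the dictatorships, respectively. No differentiability is assumed, and the same rules preserve every common lower bound on DI, whether or not the members are comparable.

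We also give the exact condition for an average to be strictly more DI than such a bound, which corrects a boundary case in \cite{ARS}. For weighted sums over dated outcomes, with smooth discount functions and different smooth utility functions, we find exactly which smooth lower bounds hold for all weights.

\newpage

\section{Introduction}

A group may have an attitude to delay that none of its members has. Jackson and Yariv \cite{JY14} showed that averaging exponential discount functions with different rates produces present bias. Anchugina, Ryan and Slinko \cite[Theorem 1]{ARS} extended this to members who need not discount exponentially, using Prelec's \cite{Prelec} ordering by decreasing impatience (DI). Their theorem states that a mixture of distinct discount functions that form a chain in this ordering is strictly more DI than the last one in the chain. It thus turns a lower bound on the members' DI into a lower bound for the group.

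That theorem concerns a group which adds up utilities, and whose members have one utility function and comparable degrees of DI. Other groups can behave quite differently. Take two people with discount functions $0.8^t$ and $1/(1+t)$, who judge an option by the lower of their two discounted utilities. They are offered 10 units of utility each at date $t$, or 12 each at $t+1$. For $t=5$ the options are worth about $1.67$ and $1.71$, and the pair waits. For $t=15$ they are worth about $0.35$ and $0.34$, and it does not. Postponement has made the pair less patient, although it has this effect on neither member.

Several particular rules have been studied. That mixtures preserve DI is, in other language, a result of Proschan \cite{Proschan} and Pratt \cite{Pratt}. Asadi, Ebrahimi and Soofi \cite{AES} obtain closure results of this kind for power means of survival functions. Chambers, Echenique and Miller \cite{CEM} axiomatize the geometric mean of discount functions, and represent DI by geometric means and by upper envelopes of exponentials. Gollier and Zeckhauser \cite{GZ} consider groups that share consumption efficiently, while Hara \cite{Hara} and Ebert, Wei and Zhou \cite{EWZ} compare groups with more and less diverse exponential discount rates. For general Paretian rules, Zuber \cite{Zuber} and Jackson and Yariv \cite{JY15} show how restrictive it is to demand stationarity or time consistency. We know of no earlier characterization of the rules that satisfy the one-sided bound of \cite{ARS}.

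This paper has two aims. The first is to supply that characterization. We allow any continuous, weakly Paretian function of the members' discounted utilities, and we do not assume that the group has a discount function. Theorem~\ref{main} shows that the weak form of the bound holds for all groups of a given size exactly for the following rules.
\begin{center}
\begin{tabular}{l|ll}
 & Dated outcomes & Finite streams\\ \hline
Common utility function & envelopes of Nash products & weighted sums\\
Arbitrary utility functions & Nash products & dictatorships
\end{tabular}
\end{center}
In each case the listed rules preserve every common lower bound, even for incomparable members. Every other rule already fails for generalized hyperbolic discounters, however far their common lower bound is lowered. In particular, on streams with a common utility function, the bound of \cite{ARS} characterizes mixtures. That the listed rules work follows from standard convexity arguments. The main task is to show that there are no others.

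The second aim is to make the result for mixtures exact. Theorem~\ref{strict} gives a necessary and sufficient condition for the bound to be strict, for mixtures and for a wider class of rules. It also shows that the strict conclusion in \cite{ARS} needs a small additional hypothesis.\footnote{We refer throughout to the 2016 arXiv version. We have not consulted the authors' later article \cite{ARS19}, which may already address this point.} Theorem~\ref{tastes} drops the common utility function. For smooth preferences over dated outcomes, it shows that a bound holds for all utilitarian weights exactly when it holds for each member and each pair of members satisfies one explicit inequality.

\section{Preliminaries}

This section describes the individual preferences and the aggregation rules. We write $\one=(1,\dots,1)$, $\ek$ for the $k$th unit vector, and $\Delta$ for the set of probability vectors in $\R^n$. The notation $v\ll v'$ means that $v_i<v_i'$ for all $i$. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise.

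\subsection{Preferences}

Outcomes lie in a non-trivial interval $X\subseteq[0,\infty)$ containing $0$, and dates lie in $[0,\infty)$. As in \cite{ARS}, a {\em utility function} $u\colon X\to\R$ is continuous and strictly increasing with $u(0)=0$. A {\em discount function} $D$ is a continuous, strictly decreasing map of $[0,\infty)$ onto $(0,1]$.

A {\em stream} is a function $c\colon[0,\infty)\to X$ with finite, non-empty support. The stream that pays only $x>0$ at date $t$ is the {\em dated outcome} $(x,t)$. A person described by $(u,D)$ ranks streams by the discounted utility
\[
V(c)=\sum_t D(t)\,u(c(t))>0 .
\]

\subsection{Welfare functions and convexity}

Fix $n\ge2$. A {\em welfare function}, or {\em rule}, is a continuous function $W\colon(0,\infty)^n\to\R$ such that $v\ll v'$ implies $W(v)<W(v')$. By continuity it is non-decreasing in each coordinate. Composing $W$ with the inverse of $a\mapsto W(a\one)$ changes no rankings, so we always assume that $W(a\one)=a$. Then $\min_i v_i\le W(v)\le\max_i v_i$. We put
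\[
w(z)=\ln W(e^z),\qquad z\in\R^n .
\]

\begin{definition}
A rule is {\em utilitarian} if $W(v)=\sum_i p_iv_i$ for some $p\in\Delta$, {\em Nash} if $W(v)=\prod_i v_i^{p_i}$ for some $p\in\Delta$, and {\em dictatorial} if $W(v)=v_i$ for some $i$. It is {\em max-Nash} if
\[
W(v)=\sup_{p\in P}\ C_p\prod_i v_i^{p_i}
\]
for a non-empty set $P\subseteq\Delta$ and constants $C_p>0$ with $\sup_pC_p=1$.
\end{definition}

Max-Nash functions appear in risk theory as geometrically convex return risk measures, and the next lemma is known there \cite{ABL}. We include the short proof.

\begin{lemma}\label{env}
A rule is max-Nash if and only if $w$ is convex and
\begin{equation}\label{hom}
w(z+a\one)=w(z)+a\quad\text{for all } z\in\R^n,\ a\in\R .
\end{equation}
\end{lemma}
\begin{proof}
A supremum of functions $p\cdot z+\ln C_p$ with $p\in\Delta$ has both properties. Conversely, a convex $w$ is the supremum of its supporting affine functions $p\cdot z+b$. Monotonicity gives $p\ge0$, equation \eqref{hom} gives $\sum_ip_i=1$, and $w(0)=0$ gives $\sup b=0$.
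\end{proof}

Equation \eqref{hom} says that $W$ is homogeneous of degree one. We call a max-Nash rule {\em strict} if $w$ is strictly convex on every line not parallel to $\one$.

\begin{example}\label{power}
Let $W(v)=(\sum_i\lambda_iv_i^\alpha)^{1/\alpha}$, where $\alpha\ne0$, $\lambda\in\Delta$ and $\lambda\gg0$. The second derivative of $w$ at $z$ in direction $d$ is $\alpha$ times the variance of $d$ under weights proportional to $\lambda_ie^{\alpha z_i}$. Hence $W$ is a strict max-Nash rule if $\alpha>0$, and is not max-Nash if $\alpha<0$.
\end{example}

\section{Comparative DI}

\subsection{More DI and convexity}

A group need not have a discount function, so comparative DI must be defined through choices. Let $B$ be a discount function, which serves as a benchmark. For $\sigma>0$ put
\[
\pi_\sigma(t)=B^{-1}\bigl(e^{-\sigma}B(t)\bigr).
\]
Let $c^\sigma$ be the stream obtained from $c$ by moving the payment at each date $t$ to $\pi_\sigma(t)$. This postponement changes no ranking of a person who discounts by $B$. We say that $c$ {\em precedes} $c'$ if $c\ne c'$ and, for some $t^*$, we have $c\ge c'$ on $[0,t^*]$ and $c\le c'$ on $(t^*,\infty)$.

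\begin{definition}\label{more}
A preference order is {\em [strictly] more DI than $B$} on streams if, whenever $c$ precedes $c'$ and $c\sim c'$, we have $c^\sigma\preccurlyeq[\prec]\ c'^{\sigma}$ for all $\sigma>0$. It is [strictly] more DI than $B$ on dated outcomes if this holds whenever $c$ and $c'$ are dated outcomes.
\end{definition}

On dated outcomes this is Prelec's comparison \cite[Definition 3]{ARS} with a person whose discount function is $B$. For exponential $B$ it is simply called [strict] DI. Replacing $B$ by $B^\gamma$, with $\gamma>0$, does not affect the definition.

For discounted utility the two domains give the same notion. The equivalence of (i) and (ii) below is from \cite{Prelec,ARS}, and the step to (iii) is a standard single-crossing argument.

\begin{lemma}\label{key}
For the preferences given by $(u,D)$, the following are equivalent:
\begin{enumerate}[(i)]
\item they are [strictly] more DI than $B$ on dated outcomes;
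\item $f(\tau)=\ln D(B^{-1}(e^{-\tau}))$ is [strictly] convex on $[0,\infty)$;
\item they are [strictly] more DI than $B$ on streams.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $R_\sigma(t)=D(\pi_\sigma(t))/D(t)$. Then $\ln R_\sigma(t)=f(\tau+\sigma)-f(\tau)$ at $\tau=-\ln B(t)$. Since $f$ is continuous, (ii) holds exactly when every $R_\sigma$ is non-decreasing [strictly increasing]. For any $t<s$ there are $0<x<x'$ with $(x,t)\sim(x',s)$, and (i) then gives $R_\sigma(t)\le[<]\,R_\sigma(s)$. So (i) implies (ii).

Assume (ii), let $c$ precede $c'$ with $c\sim c'$, and put $g(t)=D(t)[u(c'(t))-u(c(t))]$. Since $\sum_t g(t)=0$,
\[
V(c'^\sigma)-V(c^\sigma)=\sum_t\bigl(R_\sigma(t)-R_\sigma(t^*)\bigr)g(t).
\]
Every term is non-negative. Also $g(t)>0$ for some $t>t^*$, so in the strict case some term is positive. This proves (iii), which contains (i).
\end{proof}

We write $D\DI B$ if $f$ is convex and $D\succ_{DI}B$ if it is strictly convex. We write $D\sim_{DI}B$ if $f$ is linear, that is, if $D$ is a power of $B$. The relation $\DI$ is transitive, because a composition of increasing concave functions is concave. A {\em common lower bound} for $D_1,\dots,D_n$ is a discount function $B$ with $D_i\DI B$ for all $i$.

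\subsection{The index of DI}

Call $D$ {\em smooth} if it is twice continuously differentiable with $D'<0$. Its rate of time preference is $r_D=-D'/D$, and its index of DI is $I_D=-r_D'/r_D$. For smooth $D$ and $B$ we have $f'(\tau)=-r_D(t)/r_B(t)$ at $\tau=-\ln B(t)$. Hence $D\DI B$ if and only if $I_D\ge I_B$ \cite{Prelec}. We abbreviate $r_{D_i}$ and $I_{D_i}$ to $r_i$ and $I_i$.

Smooth $D_1,\dots,D_n$ always have a common lower bound, even if no two are comparable. Indeed, take $B$ with rate $r_B(t)=\exp(-\int_0^t\min_iI_i)$. Its index is $\min_iI_i$, and it tends to zero because $r_B\ge r_1/r_1(0)$.

\begin{example}\label{hyp}
Let $H_h(t)=(1+ht)^{-1}$ with $h>0$. The {\em generalized hyperbolic} discount functions with rate $h$ are the powers $H_h^\gamma$, $\gamma>0$. Their index is $h/(1+ht)$, so $\DI$ orders them by $h$.
\end{example}

\section{Aggregation of Discount Functions}

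\subsection{Four scenarios}

A {\em group} is a list $(u_i,D_i)_{i=1}^n$. Let $\mathbf V(c)$ be the vector of its members' discounted utilities. Under the rule $W$, the group ranks streams by $W(\mathbf V(c))$.

Either all members are required to have the same utility function ({\em common tastes}), or no such restriction is made ({\em arbitrary tastes}). The objects ranked are either dated outcomes or all streams. This gives four scenarios. Within a scenario, ``group'' means a group with the permitted tastes, and ``more DI'' refers to the chosen domain.

The setting of \cite{ARS} is that of common tastes, dated outcomes and a utilitarian rule with positive weights $\lambda_i$. The group then discounts by the {\em mixture} $\sum_i\lambda_iD_i$.

\subsection{Rules that preserve lower bounds on DI}

Our main result covers all rules in all four scenarios.

\begin{theorem}\label{main}
Let $n\ge2$, let $W$ be a welfare function, and fix a scenario. The following conditions are equivalent:
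\begin{enumerate}[(i)]
\item Every group is more DI than every common lower bound for its discount functions.
\item Every group whose discount functions, in some order, form a chain under $\DI$ is more DI than the least DI of them.
\item For every $h\in(0,\infty)^n$ there is some common lower bound $B$ for $H_{h_1},\dots,H_{h_n}$ such that every group of generalized hyperbolic discounters with rates $h_1,\dots,h_n$ is more DI than $B$.
\item The rule $W$ is
\begin{enumerate}[(a)]
\item max-Nash, for common tastes and dated outcomes;
\item Nash, for arbitrary tastes and dated outcomes;
\item utilitarian, for common tastes and streams;
\item dictatorial, for arbitrary tastes and streams.
\end{enumerate}
\end{enumerate}
\end{theorem}

Four lemmas prepare the step from (iii) to (iv). The difficulty is that the members' own DI, and the slack in $B$, can hide a bias in the rule. We remove both effects by looking at very impatient members over very short periods.

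For positive vectors, write $(y,y')\keeps(\tilde y,\tilde y')$ for the statement
\[
W(y)<W(y')\quad\text{implies}\quad W(\tilde y)\le W(\tilde y').
\]
Since $W$ is continuous, this relation is preserved when the four vectors converge to positive limits.

\begin{lemma}\label{swap}
Let a group be more DI than $B$ on one of the two domains, and let $c,c'$ in that domain agree except at two dates $t<s$. Suppose that $c(t)>0$, $c'(s)>0$ and $c(s)=c'(t)=0$. Then $(\mathbf V(c),\mathbf V(c'))\keeps(\mathbf V(c^\sigma),\mathbf V(c'^\sigma))$ for all $\sigma>0$.
\end{lemma}
\begin{proof}
Suppose $c\prec c'$. If the payment $c(t)$ were at least $c'(s)$, every member would strictly prefer $c$ to $c'$. By continuity, raising this payment therefore produces a stream $\hat c\sim c'$. Since $\hat c$ precedes $c'$, we get $c^\sigma\prec\hat c^{\,\sigma}\preccurlyeq c'^\sigma$.
\end{proof}

\begin{lemma}\label{zoom}
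Assume (iii). Let $v\gg0$, $A\gg0$, $\rho\in(0,1)^n$ and $\ell,\theta>0$, where $A$ is a multiple of $\one$ if tastes are common. Put $v'=ve^{A-\ell\rho}$. Then
\[
(v,v')\keeps(ve^{-\theta\rho},v'e^{-\theta\rho}).
\]
\end{lemma}
\begin{proof}
The function
\begin{equation}\label{rho}
h\mapsto\frac{h}{(1+h)\ln(1+h)}=\int_0^1(1+h)^{-\xi}\,d\xi
\end{equation}
is a decreasing bijection from $(0,\infty)$ to $(0,1)$. Let $h_i$ be the point where it equals $\rho_i$, put $\hm=\min_ih_i$, and take $B$ from (iii). For large $K$ define
\begin{equation}\label{DK}
\phi_i(t)=\frac{\ln(1+h_it)}{\ln(1+h_i)},\qquad
D_i(t)=\exp\bigl(-(K-\ln v_i)\,\phi_i(t)\bigr).
\end{equation}
Then $D_i$ is generalized hyperbolic with rate $h_i$, so the same $B$ serves for all $K$. Since $\phi_i(1)=1$ and $\phi_i'(1)=\rho_i$, as $K\to\infty$ we have
\begin{equation}\label{lim}
e^KD_i(t_K)\to v_ie^{-\xi\rho_i}\quad\text{whenever}\quad K(t_K-1)\to\xi .
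\end{equation}

Choose $0<x<x'$ and utility functions with $u_i(x)=e^K$ and $u_i(x')=e^{K+A_i}$. They can be taken identical if the $A_i$ are equal. By \eqref{lim}, the utility vectors of $(x,1)$ and $(x',1+\ell/K)$ tend to $v$ and $v'$.

Since $H_{\hm}\DI B$, the function $-\ln B(t)$ is a strictly increasing convex function of $\ln(1+\hm t)$. It therefore has a right derivative $\kappa\in(0,\infty)$ at $t=1$. For $\sigma=\kappa\theta/K$ this gives
\begin{equation}\label{shift}
K\bigl(\pi_\sigma(1)-1\bigr)\to\theta,\qquad K\bigl(\pi_\sigma(1+\ell/K)-1\bigr)\to\ell+\theta .
\end{equation}
By \eqref{lim}, the utility vectors of the postponed outcomes tend to $ve^{-\theta\rho}$ and $v'e^{-\theta\rho}$. Apply Lemma~\ref{swap} and let $K\to\infty$.
\end{proof}

\begin{lemma}\label{dated}
If (iii) holds in any scenario, then $W$ is max-Nash. If it holds with arbitrary tastes, then $W$ is Nash.
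\end{lemma}
\begin{proof}
Let $z,d\in\R^n$, $\xi>0$ and $a>\max(0,d_1,\dots,d_n)$. For large $\ell$ the vector $\rho=(a\one-d)/\ell$ lies in $(0,1)^n$. Lemma~\ref{zoom}, with $v=e^z$, $A=a\one$ and $\theta=\xi\ell$, shows that
\begin{equation}\label{basic}
w(z)<w(z+d)\ \Longrightarrow\ w(z+\xi d-\xi a\one)\le w(z+d+\xi d-\xi a\one).
\end{equation}
Fix $b>0$, set $\xi=b/a$ and let $a\to\infty$. We find that $w(z)<w(z')$ implies $w(z-b\one)\le w(z'-b\one)$. Comparing $z$ with $(w(z)+\varepsilon)\one$ and with $(w(z)-\varepsilon)\one$, and letting $\varepsilon\downarrow0$, gives $w(z-b\one)=w(z)-b$. This proves \eqref{hom}.

Next take any $z,\zeta\in\R^n$ and $\varepsilon>0$. Put $b=w(z)-w(z+\zeta)+\varepsilon$ and $d=\zeta+b\one$, so that $w(z+d)=w(z)+\varepsilon$. By \eqref{hom} and \eqref{basic} with $\xi=1$ we have $w(z+d)\le w(z+2d)$. This reads
\[
2w(z+\zeta)\le w(z)+w(z+2\zeta)+\varepsilon .
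\]
So the continuous function $w$ is midpoint convex, hence convex. By Lemma~\ref{env}, $W$ is max-Nash.

With arbitrary tastes we may choose $z$, $z'$ and $\rho$ freely, and put $A=z'-z+\ell\rho$ with $\ell$ large. Lemma~\ref{zoom} then shows that $w(z)<w(z')$ implies $w(z+\zeta)\le w(z'+\zeta)$ for every $\zeta\ll0$. Comparing $z$ with $(w(z)\pm\varepsilon)\one$ and using \eqref{hom} gives $w(z+\zeta)=w(z)+w(\zeta)$. By \eqref{hom} this extends to all $\zeta$. Thus $w(z)=p\cdot z$, and $p\in\Delta$ by monotonicity and normalization.
\end{proof}

Streams allow a further test. A reward at date $0$ and a reward in the distant future can be arranged so that postponement changes, in effect, the utility level of just one member. Let $\mu(y,y')$ be the smallest of the $2n$ coordinates of $y$ and $y'$.

\begin{lemma}\label{level}
Assume (iii) for common tastes and streams. If $y,y'\gg0$, $y_k'>y_k$ and $\eta>-\mu(y,y')$, then $(y,y')\keeps(y+\eta\ek,\,y'+\eta\ek)$.
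\end{lemma}

The proof is in the Appendix. With it we can complete the classification. The passage below from translation invariance to linearity is familiar in social choice; see, for example, \cite{Roberts}.

\begin{proof}[Proof of Theorem \ref{main}]
Condition (i) implies (ii) by transitivity of $\DI$. By Example~\ref{hyp}, (ii) implies (iii) with $B=H_{\min_ih_i}$.

Assume (iv), and let $B$ be a common lower bound. In case (a), homogeneity shows that the group values $(x,t)$ at $u(x)D(t)$, where
\begin{equation}\label{coll}
D(t)=W(D_1(t),\dots,D_n(t)).
\end{equation}
This is a discount function, since it is continuous, strictly decreasing, and lies between $\min_iD_i$ and $\max_iD_i$. Let $f$ and $f_i$ be the functions that Lemma~\ref{key} attaches to $D$ and $D_i$. Then $f=w(f_1,\dots,f_n)$. It is convex, because each $f_i$ is convex and $w$ is convex and non-decreasing. Hence $D\DI B$.

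The rules in the other three cases are also max-Nash, so \eqref{coll} again satisfies $D\DI B$. In each case the group has discounted utility preferences on the relevant domain, with this discount function. Its utility function is $\prod_iu_i^{p_i}$ in case (b), $u$ in case (c), and the dictator's in case (d). Lemma~\ref{key} now gives (i) in all four cases.

Finally, assume (iii). Lemma~\ref{dated} settles (a) and (b). For (c), let $y_k'>y_k$ and consider the inequality
\begin{equation}\label{eta}
W(y+\eta\ek)<W(y'+\eta\ek),\qquad \eta>-y_k .
\end{equation}
If it holds at $\eta=0$, then it holds for all $\eta>-\mu(y,y')$: apply Lemma~\ref{level} to $y$ and $y'-\varepsilon\one$ with $\varepsilon$ small. We may repeat this from any $\eta$ at which \eqref{eta} holds. Since $\mu(y+\eta\ek,y'+\eta\ek)$ is positive and non-decreasing in $\eta$, finitely many steps reach any value above $-y_k$. So \eqref{eta} holds for all $\eta>-y_k$ or for none.

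We claim that $W(y)=W(y')$ implies $W(y+\eta\ek)=W(y'+\eta\ek)$ for all $k$ and $\eta>0$. We may suppose $y_k'\ge y_k$. Applying the last paragraph to $y$ and $y'+\varepsilon\one$, and letting $\varepsilon\downarrow0$, gives $W(y+\eta\ek)\le W(y'+\eta\ek)$. If $y_k'>y_k$, the inequality cannot be strict, because \eqref{eta} fails at $0$. If $y_k'=y_k$, we may exchange $y$ and $y'$. This proves the claim.

Indifference therefore survives the addition of any positive vector. For all $y,y'\gg0$ it follows that
\[
W(y+y')=W\bigl(W(y)\one+y'\bigr)=W\bigl(W(y)\one+W(y')\one\bigr)=W(y)+W(y').
\]
Being continuous, monotone and normalized, $W$ is utilitarian.

In case (d), condition (iii) also holds in the scenarios of (b) and (c). So $W$ is both Nash and utilitarian. The two weight vectors agree, as each is the gradient of $W$ at $\one$. The equality case of the weighted AM--GM inequality then leaves only one positive weight.
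\end{proof}

\subsection{Strictly decreasing impatience}

We next ask when the bound is strict. It is not enough for the discount functions to be distinct.

\begin{example}\label{counter}
Let $D_1(t)=e^{-t-\min(t,1)}$ and $D_2(t)=e^{-t}$. These are distinct and $D_1\DI D_2$. Every mixture of them is a multiple of $e^{-t}$ on $[1,\infty)$, so it is not strictly more DI than $D_2$.
\end{example}

This contradicts the literal statement of \cite[Theorem 1]{ARS}. The proof given there treats the cases $D_1\sim_{DI}D_2$ and $D_1\succ_{DI}D_2$, and the example falls between them. The next theorem shows that, for mixtures and all other strict rules, an interval of this kind is the only obstacle.

\begin{theorem}\label{strict}
Let $W$ be max-Nash, and let $D$ be the collective discount function \eqref{coll}.
\begin{enumerate}[(i)]
\item Suppose $W$ is strict and $B$ is a common lower bound for $D_1,\dots,D_n$. Then $D\succ_{DI}B$ fails if and only if there are $\gamma>0$ and a non-trivial interval on which every $D_i$ is a constant multiple of $B^\gamma$.
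\item Suppose $W$ is not strict. Then there are $D_1,\dots,D_n$, forming a chain in some order and not all proportional on any non-trivial interval, for which $D$ is not strictly more DI than the least DI of them.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Write $F=(f_1,\dots,f_n)$ and $f=w\circ F$, as above. If the stated interval exists, $f$ is affine on the corresponding interval by \eqref{hom}. Conversely, if the convex function $f$ is not strictly convex, it is affine on a non-trivial interval $J$. For $\tau,\tau'\in J$,
\[
f\Bigl(\frac{\tau+\tau'}2\Bigr)\le w\Bigl(\frac{F(\tau)+F(\tau')}2\Bigr)\le\frac{f(\tau)+f(\tau')}2 ,
\]
and the outer terms are equal. Since $W$ is strict, $F(\tau)-F(\tau')$ is a multiple of $\one$. By \eqref{hom} it equals $(f(\tau)-f(\tau'))\one$. So on $J$ all the $f_i$ are affine with the same slope $-\gamma<0$, as required.

(ii) There is a segment $[z,z+d]$ on which $w$ is affine, with $d$ not a multiple of $\one$. By shortening it we may assume that $z$ is not a multiple of $\one$ either. Take $a$ larger than all coordinates of $z$ and $d$. Put $y=a\one-z$, $\rho=a\one-d$ and $t_0=\min_iy_i/\rho_i$, and define
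\[
-\ln D_i(t)=\rho_i\bigl[t+\nu_i\min(t,t_0)\bigr],\qquad \nu_i=\frac{y_i}{\rho_it_0}-1\ge0 .
\]
The relation $\DI$ orders these functions by $\nu_i$. The smallest $\nu_i$ is zero, so the least DI function is exponential. The vector of rates is $y/t_0$ before $t_0$ and $\rho$ afterwards, and neither is a multiple of $\one$. Nevertheless, $\ln D(t_0+\xi)=w(z+\xi d)-a(1+\xi)$ is affine for $\xi\in[0,1]$.
\end{proof}

By Example~\ref{power}, part (i) applies to mixtures and to power means of positive order. It yields the following corrected and extended form of \cite[Theorem 1]{ARS}.

\begin{corollary}
Suppose that $D_1,\dots,D_n$ are not all equal, and that for each $i<n$ either $D_i\succ_{DI}D_{i+1}$ or $D_i\sim_{DI}D_{i+1}$. Then $W(D_1,\dots,D_n)\succ_{DI}D_n$ for every strict max-Nash rule $W$.
\end{corollary}
\begin{proof}
Otherwise all the $D_i$ are proportional on a non-trivial interval. This excludes $D_i\succ_{DI}D_{i+1}$, so each $D_i$ is a power of $D_{i+1}$. Proportionality forces every exponent to be $1$, a contradiction.
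\end{proof}

\subsection{Utilitarian groups with different utility functions}

By Theorem~\ref{main}, a utilitarian group with positive weights can violate the bound when tastes differ. We now determine when it does. In this subsection the domain is dated outcomes, $B$ and the $D_i$ are smooth, and the $u_i$ are {\em smooth}, meaning that they have a continuous positive derivative on $X\setminus\{0\}$.

The group's valuation is $U(x,t)=\sum_i\lambda_iD_i(t)u_i(x)$, with $\lambda\gg0$. The marginal compensation for delay required by the group, and by member $i$, is
\[
m(x,t)=-\frac{\partial_tU}{\partial_xU},\qquad m_i(x,t)=\frac{r_i(t)u_i(x)}{u_i'(x)} .
\]
Although $U$ need not be separable, the function $I(x,t)=-\partial_t\ln m(x,t)$ acts as its index of DI.

\begin{lemma}\label{index}
The group is more DI than $B$ if and only if $I(x,t)\ge I_B(t)$ for all $x>0$ and $t\ge0$.
\end{lemma}
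\begin{proof}
Measure time by $\tau=-\ln B(t)$. The marginal compensation becomes $\tilde m=m/r_B$, and $I\ge I_B$ says that $\tilde m$ is non-increasing in $\tau$. Fix $(x,\tau)$. For $\xi\ge x$ and $\sigma\ge0$, let $T_\sigma(\xi)$ be the unique time with $(\xi,T_\sigma(\xi))\sim(x,\tau+\sigma)$. Implicit differentiation gives $T_\sigma'(\xi)=1/\tilde m(\xi,T_\sigma(\xi))$. Hence, for $x'>x$,
\[
T_\sigma(x')-T_0(x')-\sigma=\int_x^{x'}\Bigl[\frac1{\tilde m(\xi,T_\sigma(\xi))}-\frac1{\tilde m(\xi,T_0(\xi))}\Bigr]d\xi .
\]
Definition~\ref{more} requires exactly that the left side always be non-negative. As $T_\sigma\ge T_0$, this holds if $\tilde m$ is non-increasing in time. Conversely, dividing by $x'-x$ and letting $x'\downarrow x$ gives $\tilde m(x,\tau+\sigma)\le\tilde m(x,\tau)$. If $X$ has a largest element, the inequality extends to it by continuity.
\end{proof}

\begin{theorem}\label{tastes}
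Let $B,D_1,\dots,D_n$ be smooth, and consider utilitarian groups on dated outcomes.
\begin{enumerate}[(i)]
\item Fix smooth $u_1,\dots,u_n$. The group is more DI than $B$ for all positive weights if and only if $I_i\ge I_B$ for all $i$ and, for all $i,j$, $x>0$ and $t\ge0$,
\begin{equation}\label{pair}
(r_i-r_j)(m_j-m_i)\le\Bigl(\sqrt{m_i(I_i-I_B)}+\sqrt{m_j(I_j-I_B)}\Bigr)^2 .
\end{equation}
\item Fix positive weights. The group is more DI than $B$ for all smooth $u_1,\dots,u_n$ if and only if
\[
I_B\le\min_i(I_i+r_i)-\max_jr_j\quad\text{on }[0,\infty).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
At a given $(x,t)$, let $\alpha,q\in\Delta$ have coordinates proportional to $\lambda_iD_ir_iu_i$ and $\lambda_iD_iu_i'$, respectively. Differentiating $\ln m$ and using $-D_i''/D_i'=I_i+r_i$ gives
\begin{equation}\label{I}
I=\sum_i\alpha_i(I_i+r_i)-\sum_jq_jr_j .
\end{equation}
Multiples of power functions give $u_i(x)$ and $u_i'(x)$ arbitrary positive values. So $\alpha$ and $q$ range independently over the relative interior of $\Delta$ as tastes vary. Part (ii) follows from \eqref{I} and Lemma~\ref{index}.

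For (i), put $g_i=m_i(I_i-I_B)$. Since $m=\sum_iq_im_i$ and $\alpha_i=q_im_i/m$, equation \eqref{I} becomes
\[
m(I-I_B)=Q(q):=\sum_iq_i(g_i+m_ir_i)-\Bigl(\sum_iq_im_i\Bigr)\Bigl(\sum_jq_jr_j\Bigr).
\]
As the weights vary, $q$ ranges over the relative interior of $\Delta$. We must therefore decide when $Q\ge0$ on $\Delta$.

On each slice of $\Delta$ where $\sum_jq_jr_j$ is constant, $Q$ is linear. The extreme points of such a slice have at most two non-zero coordinates, so it suffices to examine the vertices and edges of $\Delta$. The vertices give $g_i\ge0$. Given this, on the edge $q_i+q_j=1$ we have
\[
Q=\bigl(q_i\sqrt{g_i}-q_j\sqrt{g_j}\bigr)^2+q_iq_j\Bigl[\bigl(\sqrt{g_i}+\sqrt{g_j}\bigr)^2-(r_i-r_j)(m_j-m_i)\Bigr].
\]
The first term divided by $q_iq_j$ has infimum zero on the open edge. So $Q\ge0$ on the edge if and only if \eqref{pair} holds.
\end{proof}

With common tastes the left side of \eqref{pair} is never positive, and we recover the index bound $I\ge\min_iI_i$ of \cite[Theorem 2]{ARS}. That bound thus extends to every group in which a member with a higher rate of time preference requires at least as much compensation for delay. The reduction to pairs parallels the theorem of Quah and Strulovici \cite{QS} on sums of single-crossing functions.

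\begin{example}
Let $D_i=H_{h_i}$, so that $I_i=r_i=h_i/(1+h_it)$, and let $B$ be exponential. The condition in part (ii) reduces to $2h_{\min}-h_{\max}+h_{\min}h_{\max}t\ge0$ for all $t$. Such a group is therefore DI for all smooth tastes if and only if no member's hyperbolic rate is more than twice another's.
\end{example}

\section{Discussion}

The lower bound of Anchugina, Ryan and Slinko \cite{ARS} extends well beyond averages when a group with common tastes ranks dated outcomes. It holds, for example, for the inequality-averse power means of order between $0$ and $1$, though not for those of negative order. Among continuous Paretian welfare functions, requiring it on streams leaves only the utilitarian rules, and requiring it for arbitrary tastes leaves only the Nash rules. Requiring both leaves only dictatorships.

Exponential discounters alone would not reveal these restrictions. For $n=2$, consider $W(v)=\sqrt{\min(v_1,v_2)\,(v_1+v_2)/2}$. It turns any two distinct exponential discount functions into a strictly log-convex one, so it satisfies the conclusion of Jackson and Yariv \cite{JY14}. Yet it is not max-Nash, since $w(\varepsilon,-\varepsilon)=(\ln\cosh\varepsilon-|\varepsilon|)/2$ is not convex. Likewise, under a Nash rule a group of exponential discounters never reverses its ranking of two streams when both are delayed equally, whatever its tastes. Our dictatorship result therefore complements those of \cite{JY15,Zuber}: it excludes reversals in one direction only, but on a larger set of groups.

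We have assumed that a single function of discounted utilities is applied to all groups. Rules whose weights depend on the entire discount functions are not covered, and their classification remains open.

\section{Appendix}

\subsection{Proof of Lemma \ref{level}}

Fix $\theta>0$ and $0\le b<\mu(y,y')$. Choose $b'\in(0,y_k-b)$ and put
\[
v=y-b\one-b'\ek,\qquad v'=y'-b\one-b'\ek,\qquad d=\ln(v'/v).
\]
Both $v$ and $v'$ are positive. Since $y_k'>y_k$, we have $d_k\to\infty$ as $b'\uparrow y_k-b$, while the other $d_i$ do not change. Fix $b'$ so that $d_k>0$ and $d_k>d_i$ for all $i\ne k$. Write $\underline d=\min_id_i$, and choose parameters
\[
\ell>d_k-\underline d,\qquad d_k<a<\ell+\underline d,\qquad L>1 .
\]
Then $\rho=(a\one-d)/\ell$ lies in $(0,1)^n$, and $v'=ve^{a\one-\ell\rho}$. Define $h_i$, $\hm$, $B$, $\kappa$, $\phi_i$ and $D_i$ as in the proof of Lemma~\ref{zoom}.

For $i\ne k$ we have $\rho_k<\rho_i$, and hence $h_k>h_i$. So $\phi_k'/\phi_i'$ is decreasing, and it is below $1$ at $t=1$. It follows that $\phi_k(L)<\phi_i(L)$, and by \eqref{DK},
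\begin{equation}\label{late}
D_i(L)/D_k(L)\to0\quad\text{as }K\to\infty\qquad(i\ne k).
\end{equation}

Take $K$ so large that $1+\ell/K<L$. Give all members the same linear utility function, steep enough to attain the values used below. Both streams $c$ and $c'$ give utility $b$ at date $0$ and utility $b'/D_k(L)$ at date $L$. In addition, $c$ gives $e^K$ at date $1$, while $c'$ gives $e^{K+a}$ at date $1+\ell/K$. By \eqref{lim} and \eqref{late},
\[
\mathbf V(c)\to b\one+b'\ek+v=y,\qquad \mathbf V(c')\to b\one+b'\ek+v'=y' .
\]
Lemma~\ref{swap} applies to $c$ and $c'$. It therefore suffices to follow the postponed streams.

Let $\delta(t)=\pi_\sigma(t)-t$. Since $H_{\hm}\DI B$, the proof of Lemma~\ref{key} shows that
\[
\frac{H_{\hm}(t)}{H_{\hm}(\pi_\sigma(t))}=1+\frac{\hm\,\delta(t)}{1+\hm t}
\]
is non-increasing. Hence $\delta(t)\le(1+\hm t)\,\delta(t_0)$ for $t_0\le t$. Concavity of $\phi_i$ now bounds the {\em loss} of member $i$ on a reward at date $t$:
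\begin{equation}\label{loss}
0\le\ln\frac{D_i(t)}{D_i(\pi_\sigma(t))}\le(K-\ln v_i)\,\psi_i(t)\,\delta(t_0)\qquad(t_0\le t),
\end{equation}
where
\[
\psi_i(t)=(1+\hm t)\,\phi_i'(t)=\frac{h_i}{\ln(1+h_i)}\cdot\frac{1+\hm t}{1+h_it}.
\]
The function $\psi_i$ is non-increasing. It satisfies $\psi_i(1)\le1+\hm$, and it tends to $\hm/\ln(1+h_i)$ as $t\to\infty$.

\medskip
{\em Negative $\eta$.} Keep $\ell$ and $L$ fixed, and choose $\sigma$ so that $\delta(0)=\theta/(K\phi_k'(0))$. As $K\to\infty$, the value to member $i$ of the postponed date-$0$ reward tends to
\[
b\exp\bigl(-\theta\,\phi_i'(0)/\phi_k'(0)\bigr).
\]
The other rewards have dates at least $1$. By \eqref{loss} with $t_0=0$, the upper limit of each member's loss on each of them is at most $\theta(1+\hm)/\phi_k'(0)$.

Now let $a\downarrow d_k$. Then $\rho_k\to0$, so by \eqref{rho} we have $h_k\to\infty$ and $\phi_k'(0)=h_k/\ln(1+h_k)\to\infty$. For $i\ne k$, $\rho_i$ tends to $(d_k-d_i)/\ell\in(0,1)$. Hence these $h_i$ and $\phi_i'(0)$, as well as $\hm$, stay bounded. In the limit, the only effect of postponement is that member $k$ values the date-$0$ reward at $be^{-\theta}$ instead of $b$. Since $\keeps$ is preserved under limits, the lemma holds for $\eta=-b(1-e^{-\theta})$. As $b$ and $\theta$ vary, this covers $-\mu(y,y')<\eta\le0$.

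\medskip
{\em Positive $\eta$.} Take $b=0$ and $\sigma=\kappa\theta/K$, and let $K\to\infty$. By \eqref{lim} and \eqref{shift}, the values of the postponed rewards from dates $1$ and $1+\ell/K$ tend to $ve^{-\theta\rho}$ and $v'e^{-\theta\rho}$. The value of the postponed date-$L$ reward tends to zero for each $i\ne k$, by \eqref{late}. By \eqref{shift} and \eqref{loss} with $t_0=1$, the upper limit of member $k$'s loss on it is at most $\theta\psi_k(L)$.

We take three further limits in turn. First let $L\to\infty$, so that this bound tends to $\theta\hm/\ln(1+h_k)$. Next let $a\uparrow\ell+\underline d$, so that
\[
\rho\to\one-(d-\underline d\one)/\ell .
\]
The largest coordinate of this limit is $1$, so $\hm\to0$. Its $k$th coordinate lies in $(0,1)$, so $h_k$ has a positive limit. The bound on the loss therefore tends to zero. Finally let $\ell\to\infty$, so that $\rho\to\one$. The vectors $v,v'$ and the number $b'$ are fixed throughout, and we obtain
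\[
(y,y')\keeps\bigl(b'\ek+e^{-\theta}v,\ b'\ek+e^{-\theta}v'\bigr).
\]
By Lemma~\ref{dated}, $W$ is homogeneous, so we may multiply the last two vectors by $e^\theta$. This gives the lemma for $\eta=(e^\theta-1)b'$, which takes every positive value as $\theta$ varies. \qed

\begin{thebibliography}{99}

\bibitem{ARS} N.~Anchugina, M.~Ryan and A.~Slinko. Aggregating time preferences with decreasing impatience. arXiv:1604.01819, 2016.

\bibitem{ARS19} N.~Anchugina, M.~Ryan and A.~Slinko. Mixing discount functions: Implications for collective time preferences. {\em Mathematical Social Sciences}, 102, 2019.

\bibitem{AES} M.~Asadi, N.~Ebrahimi and E.~S.~Soofi. The alpha-mixture of survival functions. {\em Journal of Applied Probability}, 56, 2019.

\bibitem{ABL} M.~Ayg\"un, F.~Bellini and R.~J.~A.~Laeven. On geometrically convex risk measures. arXiv:2403.06188, 2024.

\bibitem{CEM} C.~P.~Chambers, F.~Echenique and A.~D.~Miller. Decreasing impatience. {\em American Economic Journal: Microeconomics}, 15, 2023. arXiv:2103.03290.

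\bibitem{EWZ} S.~Ebert, W.~Wei and X.~Y.~Zhou. Weighted discounting: On group diversity, time-inconsistency, and consequences for investment. {\em Journal of Economic Theory}, 189, 2020.

\bibitem{GZ} C.~Gollier and R.~Zeckhauser. Aggregation of heterogeneous time preferences. {\em Journal of Political Economy}, 113, 2005.

\bibitem{Hara} C.~Hara. Heterogeneous impatience of individual consumers and decreasing impatience of the representative consumer. Working paper, Kyoto University, 2019.

\bibitem{JY14} M.~O.~Jackson and L.~Yariv. Present bias and collective dynamic choice in the lab. {\em American Economic Review}, 104, 2014.

\bibitem{JY15} M.~O.~Jackson and L.~Yariv. Collective dynamic choice: The necessity of time inconsistency. {\em American Economic Journal: Microeconomics}, 7, 2015.

\bibitem{Pratt} J.~W.~Pratt. Risk aversion in the small and in the large. {\em Econometrica}, 32, 1964.

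\bibitem{Prelec} D.~Prelec. Decreasing impatience: A criterion for non-stationary time preference and ``hyperbolic'' discounting. {\em Scandinavian Journal of Economics}, 106, 2004.

\bibitem{Proschan} F.~Proschan. Theoretical explanation of observed decreasing failure rate. {\em Technometrics}, 5, 1963.

\bibitem{QS} J.~K.-H.~Quah and B.~Strulovici. Aggregating the single crossing property. {\em Econometrica}, 80, 2012.

\bibitem{Roberts} K.~W.~S.~Roberts. Interpersonal comparability and social choice theory. {\em Review of Economic Studies}, 47, 1980.

\bibitem{Zuber} S.~Zuber. The aggregation of preferences: Can we ignore the past? {\em Theory and Decision}, 70, 2011.

\end{thebibliography}

\end{document}
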